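# A Short Proof of the Convergence Rate of Doubly Multi-step Off-policy Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly multi-step off-policy value iteration (DoMo-VI) uses the V-trace operator both to improve a policy and to evaluate it. Tang et al. (2023) bounded the loss of its policies in terms of the contraction rates of the optimal policy and of the policies it visits. We give a short, self-contained proof of this theorem. The proof carries an upper and a lower bound on the value error through one induction. The slack in the upper bound is exactly the residual that controls the policy loss, so adding the two bounds does the work of the longer half of the original argument. The resulting guarantee is slightly stronger, holds for every initialization, and is sharp in the one-step case. We also correct a normalization in the original statement.

## 1 Introduction

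Multi-step operators let a reinforcement learning algorithm pass reward information across many transitions in one update. With off-policy data, operators such as Retrace and V-trace (Munos et al., 2016; Espeholt et al., 2018) shorten the lookahead where the target and behavior policies disagree. Each target policy therefore has its own contraction rate.

This matters in control, where the target policy keeps changing. Tang et al. (2023) introduced DoMo-VI, which maximizes the V-trace back-up over policies at every iteration. Their main result (Theorem 2 in their paper) is a convergence guarantee that retains the policy-dependent rates. Most of its proof is spent on the distance between the current value estimate and the value of the current policy. That distance is expressed through a matrix inverse and then bounded by a separate recursion on successive iterates. We ask whether this part of the analysis is needed, and show that it is not.

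**A proof by one two-sided bound.** We compare the iterates only with the optimal value function. Two one-line inequalities propagate the error, and their sum controls the policy loss (Section 3). Every property of V-trace that we use is proved here, including the existence of the improved policy.

**A sharper guarantee.** The argument gives the original rates with an additional factor of the discount $\gamma$. It applies unchanged when the behavior policy varies between iterations (Section 4).

## 2 Background

We work with a Markov decision process (MDP) with finite state and action sets $\mathcal X$ and $\mathcal A$, transition kernel $P$, expected reward $r(x,a)$ and discount $\gamma\in[0,1)$. Let $\Pi$ be the set of stationary randomized Markov policies. A policy $\pi\in\Pi$ has reward vector $r^\pi$, transition matrix $P^\pi$, value function $V^\pi$ and Bellman operator $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$.

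Fix any optimal policy $\pi^*$ and write $V^*=V^{\pi^*}$, so that $V^\pi\le V^*$ for all $\pi$. Besides the existence of $\pi^*$, the only facts we quote are the Bellman relations (Puterman, 1994, Chapter 6):

$$
\mathcal T^\pi V^\pi=V^\pi,\qquad \mathcal T^\pi V^*\le V^*\qquad\text{for all }\pi\in\Pi. \tag{1}
$$

**Notation.** Inequalities between vectors or matrices are entrywise. The all-ones vector is $e$. Empty products and zeroth powers equal $1$.

### 2.1 Off-policy evaluation with V-trace

Fix a behavior policy $\mu$ with full support and a threshold $\bar c\in[0,\infty]$. Along a trajectory drawn from $\mu$, put

$$
\rho_t=\frac{\pi(A_t|X_t)}{\mu(A_t|X_t)},\qquad c_t=\min(\bar c,\rho_t),\qquad \delta_t=R_t+\gamma V(X_{t+1})-V(X_t),
$$

and let $c_{0:t}=c_0\cdots c_t$. Suppressing $\mu$ and $\bar c$, we write the V-trace operator as

$$
\mathcal R^\pi V(x)=V(x)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t c_{0:t-1}\rho_t\delta_t\;\Big|\;X_0=x\Big].
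$$

Its *contraction rate* $\eta(\pi)$ is its smallest Lipschitz constant for the norm $\|\cdot\|_\infty$.

### 2.2 Optimal control by DoMo-VI

Starting from $V_0\in\mathbb R^{\mathcal X}$, DoMo-VI computes, for $i\ge1$,

$$
\pi_i\in\arg\max_{\pi\in\Pi}\mathcal R^\pi V_{i-1},\qquad V_i=\mathcal R^{\pi_i}V_{i-1}. \tag{2}
$$

Here $\pi_i(\cdot|x)$ is taken from any policy that maximizes $\mathcal R^\pi V_{i-1}(x)$. For $\bar c=0$ we have $\mathcal R^\pi=\mathcal T^\pi$, and (2) is ordinary value iteration.

## 3 A two-sided bound for DoMo-VI

We start with two known facts. All proofs are in Appendix A.

**Lemma 1 (One-sided contraction).** For every $\pi\in\Pi$ we have $\eta(\pi)\in[0,\gamma]$, and:

- (a) $\mathcal R^\pi V^\pi=V^\pi$ and $\mathcal R^\pi V^*\le V^*$;
- (b) if $U-V\le be$ for a scalar $b\ge0$, then $\mathcal R^\pi U-\mathcal R^\pi V\le\eta(\pi)\,be$.

The second fact shows that (2) is well defined and that $\pi_i$ is a maximizer at all states at once.

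**Lemma 2 (Simultaneous maximization).** Fix $V\in\mathbb R^{\mathcal X}$. For each state $x$, some $\pi_x\in\Pi$ maximizes $p\mapsto\mathcal R^pV(x)$. For any such choices, the policy defined by $\pi(\cdot|x)=\pi_x(\cdot|x)$ satisfies $\mathcal R^\pi V\ge\mathcal R^pV$ for all $p\in\Pi$.

### 3.1 Convergence of the policy iterates

**Theorem 3 (Policy-dependent convergence rate).** Consider any run of DoMo-VI, and let $\eta^*=\eta(\pi^*)$ and $\eta_j=\eta(\pi_j)$. These rates lie in $[0,\gamma]$, and for all $i\ge1$,

$$
\|V^{\pi_i}-V^*\|_\infty\le\frac{(\eta^*)^i+\prod_{j=1}^i\eta_j}{1-\eta_i}\,\|V_0-V^*\|_\infty. \tag{3}
$$

In particular, if $|r|\le\bar R$ and $\|V_0\|_\infty\le\bar R/(1-\gamma)$, then for all $i\ge0$,

$$
\|V^{\pi_{i+1}}-V^*\|_\infty\le\gamma\,\max\Big\{(\eta^*)^i,\ \prod_{j=1}^i\eta_j\Big\}\frac{4\bar R}{(1-\gamma)^2}. \tag{4}
$$

Without the leading $\gamma$, Eqn (4) is the bound of Tang et al. (2023, Theorem 2). Their statement asserts only that suitable rates in $[0,\gamma]$ exist. The speed-up over value iteration comes from their proof, which identifies these rates with the V-trace contraction rates of $\pi^*$ and $\pi_j$. Theorem 3 includes this identification.

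**The scale of the initialization.** The original statement assumes $\|V_0\|_\infty\le1/(1-\gamma)$, and its proof takes rewards to be bounded by $1$. For $\bar R\ge1$ this assumption implies ours, so (4) gives the statement as printed. For arbitrary $\bar R$, under the printed assumption, (3) gives the same bound with $2\gamma(1+\bar R)$ in place of $4\bar R$. The next result shows that a correction is unavoidable for small $\bar R$.

**Proposition 4 (Sharpness and scaling).** Let $\bar c=0$ and $\gamma\in(0,1)$. For each even $i\ge2$, there are three-state MDPs in which the ratio of the two sides of (3) is arbitrarily close to $1$. Moreover, if $V_0$ is only assumed to be bounded by $1/(1-\gamma)$, then (4) can fail for small $\bar R$, even without its leading $\gamma$ and for any choice of rates in $[0,\gamma]$.

### 3.2 Understanding the proof

Define the *gap* of the $i$-th policy by

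$$
g_i=V^*-\mathcal R^{\pi_i}V^*\ \ge\ 0.
$$

This is what one back-up under $\pi_i$ loses when it starts from the optimal value function. With $D=\|V_0-V^*\|_\infty$, the proof consists of checking the invariant

$$
-(\eta^*)^iD\,e\ \le\ V_i-V^*\ \le\ \eta_1\cdots\eta_i\,D\,e-g_i. \tag{5}
$$

The lower bound holds because $\pi^*$ is a candidate in the improvement step. The upper bound holds because $V_i-V^*+g_i=\mathcal R^{\pi_i}V_{i-1}-\mathcal R^{\pi_i}V^*$. Comparing the two ends of (5) bounds the gap, and the policy loss is at most $\|g_i\|_\infty/(1-\eta_i)$.

The original proof instead splits the loss into $V^*-V_i$ and $V_i-V^{\pi_i}$. Its treatment of the first term is our lower bound. Table 1 shows what replaces its treatment of the second.

| Step | Tang et al. (2023) | This paper |
|---|---|---|
| Reaching $V^{\pi_i}$ | Operator identity involving two matrix inverses | One scalar inequality |
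| Propagating the error | Separate induction on $V_{i-1}-V_i$, with ordered matrix products | One more line in the induction on $V_i-V^*$ |
| Starting the induction | Estimate of $V_0-V_1$ through $V^{\pi_1}$ | Definition of $D$ |
| Policies compared with $\pi_i$ | $\pi^*$ and $\pi_{i-1}$ | $\pi^*$ only |

*Table 1: The steps in which the two proofs differ.*

## 4 Discussion

We relate the argument to earlier work and note one extension.

**Properties of trace operators.** Lemma 1 rests on the nonnegativity argument used for Retrace and V-trace by Munos et al. (2016) and Espeholt et al. (2018), which we write in the matrix form used by Tang et al. (2023). Lemma 2 and the idea of combining statewise maximizers are due to Tang et al. Our proof replaces their repeated substitution by one linear inequality. Related operators defined by stopping times are studied by van Nunen and Wessels (1976) and Yu et al. (2018).

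**On-policy multi-step control.** The closest argument we know is Lemma 4 of Efroni et al. (2018). It shows that the maximum of the on-policy multi-step operators is a contraction, by bounding its increments on both sides. Combining this with the classical loss bound for greedy policies (Singh and Yee, 1994) gives a two-stage proof of convergence at a rate common to all policies. Applied as it stands to V-trace, that route yields the worst-case rate $\sup_\pi\eta(\pi)$.

Our two inequalities are the analogue of the comparison of Efroni et al., taken at $V^*$. We keep the two sides separate, which preserves the individual rates. We also retain the slack $g_i$, which merges the two stages and leaves only the usual residual estimate for a contraction. We need no maximized operator and no identification of its fixed point.

**Upper and lower bounds in dynamic programming.** That one side of the value iteration error contracts at the rate of an optimal policy is known in abstract dynamic programming (Bertsekas, 2016, Proposition 5.2). Using two-sided value bounds to rule out poor actions goes back to MacQueen (1967); see also Porteus (1975). Our ingredients are thus classical, and the contribution is their combination in (5).

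**Changing behavior policies.** Suppose that iteration $j$ uses its own $\mu_j$ and $\bar c_j$. The original proof relies on $\mathcal R^{\pi_i}V_{i-1}\ge\mathcal R^{\pi_{i-1}}V_{i-1}$, which the improvement step no longer guarantees when the two operators use different behavior policies. Each step of our induction uses only operators of the current iteration. The same proof therefore gives (3) with $(\eta^*)^i$ replaced by $\prod_{j=1}^i\eta_j^*$. Here $\eta_j^*$ and $\eta_j$ are the rates of $\pi^*$ and $\pi_j$ under $(\mu_j,\bar c_j)$.

## 5 Conclusion

The convergence theorem for DoMo-VI follows from one two-sided bound on $V_i-V^*$. Keeping the gap of the current policy inside that bound removes the need to study successive iterates. It also preserves the policy-dependent rates and slightly improves the constant.

## Appendix A: Proof of theoretical results

We first write V-trace in matrix form. Let

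$$
C^\pi(x,y)=\sum_a\min\{\bar c\,\mu(a|x),\,\pi(a|x)\}\,P(y|x,a),
$$

so that $0\le C^\pi\le P^\pi$. Given the history up to $X_t$, the mean of $\rho_t\delta_t$ is $(\mathcal T^\pi V-V)(X_t)$, and the mean of $c_tf(X_{t+1})$ is $(C^\pi f)(X_t)$ for any $f\in\mathbb R^{\mathcal X}$. Hence

$$
\mathcal R^\pi V=V+N^\pi(\mathcal T^\pi V-V),\qquad N^\pi:=\sum_{t\ge0}(\gamma C^\pi)^t=(I-\gamma C^\pi)^{-1}\ge I. \tag{6}
$$

### A.1 Proof of Lemma 1 (One-sided contraction)

Part (a) follows by substituting (1) into (6), since $N^\pi\ge0$.

By (6), $\mathcal R^\pi$ is affine with linear part

$$
\Gamma^\pi=I-N^\pi(I-\gamma P^\pi)=\gamma N^\pi(P^\pi-C^\pi).
$$

The second expression gives $\Gamma^\pi\ge0$. So $\eta(\pi)$ is the largest row sum of $\Gamma^\pi$, and (b) follows. The first expression gives $\Gamma^\pi e=e-(1-\gamma)N^\pi e\le\gamma e$, so $\eta(\pi)\le\gamma$. ∎

### A.2 Proof of Lemma 2 (Simultaneous maximization)

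By (6), the vector $\Delta^p=\mathcal R^pV-V$ depends continuously on $p$. Since $\Pi$ is compact, the maximizers $\pi_x$ exist. Put $M(x)=\Delta^{\pi_x}(x)$, so that $\Delta^p\le M$ for all $p$. Eqn (6) also gives

$$
\Delta^p=\mathcal T^pV-V+\gamma C^p\Delta^p\le\mathcal T^pV-V+\gamma C^pM.
$$

Take $p=\pi_x$ and evaluate at $x$. The left side is $M(x)$. The right side depends on $p$ only through $p(\cdot|x)=\pi(\cdot|x)$. As $x$ is arbitrary,

$$
(I-\gamma C^\pi)M\le\mathcal T^\pi V-V.
$$

Multiplying by $N^\pi\ge0$ gives $M\le\Delta^\pi$, and hence $\Delta^p\le\Delta^\pi$ for all $p$. ∎

### A.3 Proof of Theorem 3 (Policy-dependent convergence rate)

Let $D=\|V_0-V^*\|_\infty$, $a_i=(\eta^*)^iD$ and $b_i=\eta_1\cdots\eta_iD$. Put $g_0=0$ and $g_i=V^*-\mathcal R^{\pi_i}V^*$ for $i\ge1$. By Lemma 1(a), $g_i\ge0$.

**The invariant.** Eqn (5) holds at $i=0$ by the definition of $D$. If it holds at $i-1$, then $-a_{i-1}e\le V_{i-1}-V^*\le b_{i-1}e$. Lemma 2 gives $V_i\ge\mathcal R^{\pi^*}V_{i-1}$, so Lemma 1 yields

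$$
\begin{aligned}
V^*-V_i&\le\mathcal R^{\pi^*}V^*-\mathcal R^{\pi^*}V_{i-1}\le a_ie,\\
V_i-V^*+g_i&=\mathcal R^{\pi_i}V_{i-1}-\mathcal R^{\pi_i}V^*\le b_ie.
\end{aligned}
$$

This is (5) at $i$.

**Adding the two bounds.** The sum of these two lines is $g_i\le(a_i+b_i)e$. With $L=\|V^*-V^{\pi_i}\|_\infty$, Lemma 1 gives

$$
0\le V^*-V^{\pi_i}=g_i+\mathcal R^{\pi_i}V^*-\mathcal R^{\pi_i}V^{\pi_i}\le(a_i+b_i+\eta_iL)\,e.
$$

Thus $(1-\eta_i)L\le a_i+b_i$, which is (3). For (4), apply (3) at $i+1$ and use $D\le2\bar R/(1-\gamma)$ and $\eta^*,\eta_{i+1}\le\gamma$. ∎

### A.4 Proof of Proposition 4 (Sharpness and scaling)

Fix an even $i\ge2$ and $0<\epsilon<2\gamma^i$. Take three states $x,y,z$ and two actions. Under both actions, $y$ moves to $z$ and $z$ moves to $y$, with reward $0$. At $x$, the action *leave* moves to $y$ with reward $0$, and the action *stay* returns to $x$ with reward $-\epsilon$. Then $V^*=0$.

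Start from $V_0(x)=0$, $V_0(y)=1$ and $V_0(z)=-1$. Since $\bar c=0$, the algorithm is value iteration and all contraction rates equal $\gamma$. We have $V_j(y)=(-\gamma)^j$ for all $j$, and so $V_{i-1}(x)\ge\gamma V_{i-2}(y)=\gamma^{i-1}$.

At iteration $i$, leaving $x$ has back-up value $-\gamma^i$, whereas staying has back-up value at least $\gamma^i-\epsilon>-\gamma^i$. Therefore $\pi_i$ stays at $x$ with probability one, and

$$
\|V^{\pi_i}-V^*\|_\infty=\frac{\epsilon}{1-\gamma}.
$$

As $\epsilon\uparrow2\gamma^i$, this tends to $2\gamma^i/(1-\gamma)$, which is the right side of (3).

For the second claim, take $\bar R=\epsilon$ and note that $\|V_0\|_\infty=1\le1/(1-\gamma)$. With any rates in $[0,\gamma]$, Eqn (4) without its leading $\gamma$ would bound the loss of $\pi_i$ by $4\gamma^{i-1}\epsilon/(1-\gamma)^2$. This is smaller than $\epsilon/(1-\gamma)$ as soon as $4\gamma^{i-1}<1-\gamma$. ∎
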